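# Aggregating Experts under the Squared Switching Cost: Lookahead, Lead, and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of aggregating $N$ arbitrary experts in smoothed online learning with convex hitting costs and the squared $\ell_2$-norm switching cost. The answer depends on the learner's lookahead window $W$ and on its *lead* $K$, the number of rounds by which it knows the experts' decisions in advance. For domain diameter $D$, $0\le K\le W$, and horizon $T\ge128W\log_2N$, the minimax regret is
$$\Theta\Big(D^2\min\Big\{\frac{\log N}{K},\ \sqrt{\frac{T\log N}{W^3}}\Big\}\Big).$$
Thus no fixed window removes the $\sqrt T$ dependence, whereas a lead of one round does. In particular, a learner that sees only the current hitting cost has regret at most $\frac14D^2\ln N$ against any $N$ standard online algorithms, and the constant is asymptotically optimal. The dependence on $W$ comes from a reduction that makes any expert announce its decisions $k$ rounds early, at a cost of $O(kD^2/W^3)$ per round. Our upper bounds require neither bounded gradients nor strong convexity. Finally, we show that the $O(\sqrt{T\log T})$ overhead of Zhang et al. (2026) is unavoidable for arbitrary pairs of experts, yet can be removed from their best-of-both-worlds guarantee.

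## 1. Introduction

In smoothed online learning (SOL), a learner pays both for its decisions and for changing them. The model arises in the management of data centers (Lin et al., 2011) and has been studied extensively for convex costs (Chen et al., 2018; Goel et al., 2019). Many SOL algorithms run several experts in parallel and combine their decisions. This paper studies how much that combination must cost.

The learner starts at $x_0$ in a convex set $\mathcal X$ of diameter at most $D$. In round $t$ it chooses $x_t\in\mathcal X$, and pays a convex hitting cost $f_t(x_t)$ and a squared $\ell_2$-norm switching cost. Writing $\Delta x_t=x_t-x_{t-1}$, the total cost of a trajectory $x$ is
$$C(x)=\sum_{t=1}^Tf_t(x_t)+S(x),\qquad S(x)=\frac12\sum_t\|\Delta x_t\|^2.\tag{1}$$
Given $N\ge2$ experts with arbitrary trajectories $x^1,\dots,x^N$ in $\mathcal X$, all starting at $x_0$, the regret is
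$$C(x)-\min_{i}C(x^i).\tag{2}$$
We assume that $T$ is known, and distinguish two kinds of advance information.

**Definition 1.** The learner has *window* $W\ge1$ and *lead* $K\ge0$ if, when choosing $x_t$, it knows $f_s$ for all $s\le t+W-1$ and $x_s^i$ for all $i$ and all $s\le t+K$.

The usual lookahead setting is $W=1$. A lead arises whenever the learner sees further than its experts, since it can then simulate them ahead of time. For example, a lookahead learner has lead $0$ over lookahead experts. It has lead $1$ over standard online convex optimization (OCO) algorithms, which choose $x^i_{t+1}$ from $f_1,\dots,f_t$.

**Motivation.** Zhang et al. (2026) aggregate two arbitrary lookahead experts with an algorithm called UDNP. Its regret is $O(1)$ to the first expert and $O(\sqrt{T\log T})$ to the second, under both the $\ell_2$-norm and its square. It is curious that the two rates agree. Against a fixed point, the same paper shows that the regret is $\Theta(\sqrt T)$ for the norm and $O(1)$ for its square. We ask why this advantage disappears when the comparators are moving experts, and what information would restore it. Our contributions are as follows.

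**Aggregation with a Lead.** One round of lead restores the advantage. For $W=K=1$, we obtain regret $\frac14D^2\ln N$ for every horizon, and the constant cannot be improved as $N\to\infty$. For $1\le K\le W$, the regret is $O(D^2\log N/K)$. Under the unsquared norm, no lead gives bounded regret.

**Minimax Regret.** Without a lead, the regret is $\Omega(\sqrt T)$ for every fixed window, even with linear costs on an interval. However, the window can be used to create a lead. For $k\le W/2$, we convert any expert into one that is known $k$ rounds in advance and costs only $O(kTD^2/W^3)$ more. Together with a matching lower bound, this yields the minimax rate
$$\rho=D^2\min\Big\{\frac{\ln N}{\min\{K,W\}},\ \sqrt{\frac{T\ln N}{W^3}}\Big\},\tag{3}$$
where $1/0=\infty$.

**Best of Both Worlds.** For the squared norm, we prove that the guarantee of UDNP is optimal for arbitrary experts, including its logarithmic factor. We then avoid this lower bound by choosing the second expert suitably. At an additional cost of $O(1)$, any lookahead algorithm can be given $O(1+P_T)$ dynamic regret, where $P_T=\sum_t\|\Delta u_t\|$ is the path-length of the comparator $u$. The previous bound was $O(P_T+\sqrt{T\log T})$.

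**Organization.** Section 2 discusses earlier work. Sections 3, 4 and 5 present the three contributions in order. Section 6 proves the main results, Section 7 concludes, and the appendices prove the supporting lemmas.

## 2. Related Work

### 2.1 Aggregation with Switching Costs

Blum and Burch (2000) combine online algorithms using exponential weights when the switching cost is a metric. Daniely and Mansour (2019) use aggregation to obtain competitive and regret guarantees together. Christianson et al. (2022) and Rutten et al. (2023) study multiplicative guarantees relative to untrusted advice. For Lipschitz losses, OCO with memory (Anava et al., 2015) gives $O(\sqrt T)$ regret.

The closest work is Zhang et al. (2026), who allow unbounded gradients and the squared norm. Their Lemma 2 charges a change of mixing weight linearly, as one would for a metric. Table 1 compares their results with ours.

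**Table 1.** Guarantees for convex hitting costs and the squared $\ell_2$-norm, with $D=1$.

| Setting | Zhang et al. (2026) | This paper |
|---|---|---|
| $W=1$, $K=0$, $O(1)$ regret to one of two experts | $O(\sqrt{T\log T})$ to the other | Matching lower bound |
| $W=K=1$ | As above, for $N=2$ | $\frac14\ln N$ |
| General $W$, $K$, $N$ | Not considered | Minimax rate (3) |
| Dynamic regret while keeping a competitive ratio | $O(P_T+\sqrt{T\log T})$ | $O(1+P_T)$ |

### 2.2 Predictions and Curvature

Li et al. (2021) show that dynamic regret decays exponentially in $W$ for smooth and strongly convex costs. Li and Zhang (2026) obtain logarithmic adaptive regret from strong convexity, in part by doubling the switching cost in the meta-algorithm's loss. Section 5 uses a similar doubling for one expert. He et al. (2026) determine the optimal competitive ratio for convex costs with quadratic growth.

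Optimistic algorithms have small regret when the next loss is predictable (Rakhlin and Sridharan, 2013; Steinhardt and Liang, 2014). Mhaisen and Iosifidis (2024) extend this approach to control by charging each decision for its future effects. With perfect predictions of linear costs, they obtain $O(1)$ regret against a class of linear policies. Section 3 also uses forward charging, but our charge depends on the weights being chosen. Section 4 borrows from defensive forecasting (Vovk et al., 2005) the idea of choosing a forecast as a fixed point, so that no outcome can increase a potential.

## 3. Aggregation with a Lead

We make two assumptions throughout.

**Assumption 1.** Each $f_t:\mathcal X\to\mathbb R$ is convex and continuous.

**Assumption 2.** The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

For a probability vector $w$ over the experts, let $x_t(w)=\sum_iw^ix_t^i$.

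### 3.1 Technical Challenges

Suppose the learner plays $x_t(w_t)$. Its movement is $v_t+d_t$, where $v_t=x_t(w_t)-x_{t-1}(w_t)$ is the experts' average movement and $d_t=x_{t-1}(w_t)-x_{t-1}(w_{t-1})$ is due to reweighting. Hence
$$\tfrac12\|\Delta x_t\|^2=\tfrac12\|v_t\|^2+\langle v_t,d_t\rangle+\tfrac12\|d_t\|^2.\tag{4}$$
The first term is at most the experts' average switching cost. The last is quadratic in the change of weights, so lookahead Hedge can absorb it with a constant step size.

The difficulty is the cross term. Summation by parts turns it into a loss for $w_t$, but that loss involves the experts' movement in round $t+1$. Seeing $f_t$ does not reveal this movement. A lead of one round does.

### 3.2 Exact Announcements

Divide the rounds into $J=\lceil T/L\rceil$ blocks of length $L$. For $s>T$, set $f_s=0$ and $x_s^i=x_T^i$. Let $c_j^i$ be the total cost of expert $i$ in block $j$, and let $\theta_l=l/L$. Writing $s=(j-1)L+l$, define for $j\ge2$
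$$b_j^i(w)=\sum_{l=1}^L\Big[(1-\theta_l)f_s(x_s^i)+\big\langle\Delta x_s(w),\,(1-\theta_l)x_s^i-(1-\theta_{l-1})x_{s-1}^i\big\rangle\Big].\tag{5}$$
Set $b_1=0$, and note that $b_{J+1}=0$. The vector $b_j$ is the part of the cost of block $j$ that we charge to the preceding weights. We apply Hedge (Freund and Schapire, 1997) to the corrected losses:
$$w_j^i\propto w_{j-1}^i\exp(-\beta\ell_j^i),\qquad \ell_j=c_j-b_j(w_{j-1})+b_{j+1}(w_j).\tag{6}$$
This is an equation for $w_j$. Its normalized right-hand side is a continuous map of the simplex into itself, so Brouwer's theorem provides a solution. Any solution may be used.

> **Algorithm 1: Anticipating Hedge (AHedge)**
>
> Let $w_0$ be uniform. For $j=1,\dots,J$:
> 1. In the first round of block $j$, find $w_j$ satisfying (6).
> 2. In round $s=(j-1)L+l$, play $x_s(w_1)$ if $j=1$, and $(1-\theta_l)x_s(w_{j-1})+\theta_lx_s(w_j)$ otherwise.

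**Theorem 1.** *Suppose $k=\min\{K,W\}\ge1$. With $L=\lceil k/2\rceil$ and $\beta=4L/D^2$, AHedge uses only the available information and satisfies*
$$C(x)-\min_iC(x^i)\le\frac{D^2\ln N}{4L}\le\frac{D^2\ln N}{2k}.$$

In the lookahead setting, the constant is sharp.

**Proposition 1.** *Let $W=1$ and $\varepsilon>0$. For every sufficiently large $N$, there is a horizon for which every learner on $[-D/2,D/2]$, with any lead, has worst-case expected regret at least $(\frac14-\varepsilon)D^2\ln N$.*

**Remark:** Theorem 1 has no analogue for the unsquared norm. On $[-D/2,D/2]$ with $x_0=0$, let $f_{mW}(x)=\sigma_mx$ for independent uniform signs $\sigma_m$, and let the other hitting costs vanish. In the $m$-th group of $W$ rounds the learner pays at least $\sigma_mx_{(m-1)W}$, which has mean zero. The better of the two endpoints has expected cost $-\Omega(D\sqrt{T/W})$ for large $T/W$, although both trajectories are known from the start.

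### 3.3 Inexact Announcements

Suppose now that in round $t$ the learner receives only hints $\hat x_{t+1}^i\in\mathcal X$ about the next decisions. Put $\hat x_1^i=x_1^i$ and $\hat x_t(w)=\sum_iw^i\hat x^i_t$. For $\varepsilon>0$, run AHedge with $L=1$, replacing $c_t$ and $b_t$ by
$$\hat c_t^i=c_t^i+\frac\varepsilon2\|x_t^i-\hat x_t^i\|^2,\qquad \hat b_t^i(w)=-\big\langle\hat x_t(w)-x_{t-1}(w),\,x_{t-1}^i\big\rangle,\tag{7}$$
with the convention $\hat b_1=\hat b_{T+1}=0$.

**Theorem 2.** *With $\beta=4\varepsilon/((1+\varepsilon)D^2)$, this variant satisfies, for every $i$,*
$$C(x)\le C(x^i)+\frac\varepsilon2\sum_{t=1}^T\|x_t^i-\hat x_t^i\|^2+\Big(1+\frac1\varepsilon\Big)\frac{D^2\ln N}4.$$

## 4. Minimax Regret

### 4.1 Creating a Lead

Consider one expert $u$ whose decision $u_t$ is revealed in round $t$. We want a trajectory $y$ of nearly the same cost such that $y_{t+k}$ is known in round $t$. Delaying $u$ does not work, since $f_{t+k}(u_t)$ can be arbitrarily large.

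We instead maintain a forecast $z$ of the expert's whole trajectory and a plan $y$ for our own. When the forecast is revised, the plan adopts a fraction of the revision. This fraction is zero for decisions already announced and rises to one at the end of the window.

Fix an integer $1\le k\le W/2$. Let $\psi_j=0$ for $j\le k$, and define
$$Z=\sum_{n=k+1}^Wn(n-k),\qquad\delta=\frac kZ,\qquad\psi_j=\sum_{n=k+1}^W\frac{n(n-k)}Z\min\Big\{1,\frac{1-k/j}{1-k/n}\Big\}\quad(j>k).\tag{8}$$
The sequence $\psi$ is nondecreasing, and $\psi_j=1$ for $j\ge W$.

Translate the domain so that $x_0=0$. We use trajectories of length $H=T+W$, with $f_s=0$ and $u_s=u_T$ for $s>T$, and write $\|z\|^2=\sum_{s=1}^H\|z_s\|^2$. Let
$$\mathcal Z_t=\{z\in\mathcal X^H:\ z_s=u_s\text{ for all }s\le t\}.$$
Let $\Psi_0$ be the identity, and let $(\Psi_tz)_s=\psi_{s-t+1}z_s$ for $t\ge1$. A forecast $z^{(t)}\in\mathcal Z_t$ determines the plan
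$$y^{(t)}=y^{(t-1)}+\Psi_t\big(z^{(t)}-z^{(t-1)}\big)\tag{9}$$
and the function
$$G_t(z)=S\Big(y^{(t)}+\Psi_{t+1}\big(z-z^{(t)}\big)\Big)-S(z)-\delta\|z\|^2-\sum_{s=t+1}^{t+W-1}(1-\psi_{s-t})f_s(z_s).\tag{10}$$
Informally, $G_t(z)$ measures how much we would lose relative to the expert if the next forecast were $z$. We choose the current forecast so that it is already the worst case.

> **Algorithm 2: Advance**
>
> Set $z^{(-1)}=y^{(-1)}=0$. For $t=0,\dots,T$, with step $t=0$ executed at the start of round $1$:
> 1. Find $z^{(t)}\in\mathcal Z_t$ that maximizes over $\mathcal Z_t$ the function $G_t$ which it defines through (9) and (10).
> 2. Announce $y_s=y_s^{(t)}$ for $s\le\min\{t+k,T\}$.

**Theorem 3.** *Let $1\le k\le W/2$ and $W\le T$. Step 1 of Advance always has a solution. The announced decisions lie in $\mathcal X$, are never revised, and satisfy*
$$C(y)\le C(u)+\frac{24kTD^2}{W^3}.$$

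**Remark:** The expert is arbitrary and may know all hitting costs in advance. Theorem 3 therefore also shows that receiving advice $k$ rounds late costs $O(kD^2/W^3)$ per round.

### 4.2 Upper and Lower Bounds

Applying Advance to every expert and then running AHedge gives regret $O(D^2\ln N/k+kTD^2/W^3)$. We optimize over $k$, using Theorem 2 when the best value is below one.

**Theorem 4.** *Suppose $T\ge W\log_2N$. There is a deterministic learner with window $W$ and lead $0$ such that*
$$C(x)-\min_iC(x^i)\le10D^2\sqrt{\frac{T\ln N}{W^3}}.$$

The better of Theorems 1 and 4 is optimal.

**Theorem 5.** *Suppose $T\ge128W\log_2N$, $\mathcal X=[-D/2,D/2]$, and $x_0=0$. For every randomized learner with window $W$ and lead $K$, there are linear hitting costs and $N$ experts, fixed in advance, for which the expected regret is at least $2^{-11}\rho$. If $K\le W$, the experts can be taken to be deterministic algorithms that see only $f_1,\dots,f_{t+W-K-1}$ in round $t$.*

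**Corollary 1.** *For $T\ge128W\log_2N$, the minimax regret, in the worst case over domains and initial points, lies between $2^{-11}\rho$ and $10\rho$.*

**Remark:** Giving the learner and its experts the same long window leaves the regret at order $\sqrt T$. Giving the learner one round more than the experts makes the regret independent of $T$.

## 5. Best of Both Worlds

We return to $W=1$ and $K=0$. The next result shows that the aggregation guarantee of UDNP (Zhang et al., 2026, Theorem 9) has the optimal order. It parallels the trade-off of Even-Dar et al. (2008) for prediction without lookahead.

**Proposition 2.** *Let $\mathcal X=[-D/2,D/2]$ and $x_0=0$. If a learner's expected regret to the first of two experts is at most $D^2T^{1/3}$ on every instance, then its expected regret to the second is $\Omega(D^2\sqrt{T\log T})$ on some instance.*

To obtain a dynamic-regret bound, however, we may choose the second expert ourselves. Let $x^0$ be any lookahead algorithm, and let
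$$x_t^1=\operatorname*{argmin}_{x\in\mathcal X}\ f_t(x)+\|x-x_{t-1}^1\|^2.$$
Starting from uniform weights, update $w_t^i\propto w_{t-1}^i\exp(-\ell_t^i/(2D^2))$ with
$$\ell_t^0=f_t(x_t^0)+\tfrac12\|\Delta x_t^0\|^2,\qquad\ell_t^1=f_t(x_t^1)+\|\Delta x_t^1\|^2,$$
and play $x_t(w_t)$. As in Sani et al. (2014), the two experts are treated asymmetrically. Here only the second is charged extra for the cross term in (4).

**Theorem 6.** *This learner satisfies $C(x)\le C(x^0)+2D^2$. Moreover, for every $u_0,\dots,u_T\in\mathcal X$,*
$$C(x)-\sum_{t=1}^Tf_t(u_t)\le2DP_T+3D^2.$$

**Remark:** Any competitive ratio of $x^0$ is preserved up to an additive constant. This includes the optimal ratio of He et al. (2026) for convex costs with quadratic growth. Theorem 6 thus removes the $\sqrt{T\log T}$ term from Corollary 2 of Zhang et al. (2026), and it does not require knowledge of $T$.

## 6. Analysis

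For a scalar sequence $\theta$ and a vector sequence $d$, we write $\theta d$ for their termwise product. All random signs are independent and uniform.

### 6.1 Proof of Theorem 1

The first lemma is a standard property of Hedge, also used in the lookahead analysis of Zhang et al. (2026). It holds for arbitrary loss vectors, and hence for the implicit losses in (6).

**Lemma 1.** *Let $w_0$ be uniform, let $w_j^i\propto w_{j-1}^i\exp(-\beta\ell_j^i)$, and put $\mathrm{KL}_j=\mathrm{KL}(w_j\|w_{j-1})$. Then*
$$\sum_j\Big(\langle w_j,\ell_j\rangle+\frac{\mathrm{KL}_j}\beta\Big)\le\min_i\sum_j\ell_j^i+\frac{\ln N}\beta.\tag{11}$$
*Moreover, for any $p^1,\dots,p^N\in\mathcal X$,*
$$\Big\|\sum_i(w_j^i-w_{j-1}^i)p^i\Big\|^2\le\frac{D^2}2\mathrm{KL}_j.\tag{12}$$

The second lemma controls interpolation between moving trajectories.

**Lemma 2.** *For any vectors $d_0,\dots,d_L$ and $\theta_l=l/L$,*
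$$\sum_{l=1}^L\|\Delta(\theta d)_l\|^2\le\sum_{l=1}^L\|\Delta d_l\|^2+\frac{\|d_L\|^2}L.$$

Equation (6) is solved in round $(j-1)L+1$. It uses expert decisions up to round $(j+1)L$ and, since $\theta_L=1$, hitting costs up to round $(j+1)L-1$. Both are available because $2L-1\le k$.

Fix $j\ge2$. For $s=(j-1)L+l$, put $d_l=x_s(w_j)-x_s(w_{j-1})$ and $v_l=\Delta x_s(w_{j-1})$. Then $\Delta x_s=v_l+\Delta(\theta d)_l$ and $\Delta x_s(w_j)=v_l+\Delta d_l$. Expanding both squares and applying Lemma 2 gives
$$\frac12\sum_{l=1}^L\|\Delta x_s\|^2\le\frac12\sum_{l=1}^L\|\Delta x_s(w_j)\|^2-\sum_{l=1}^L\big\langle v_l,\Delta((1-\theta)d)_l\big\rangle+\frac{\|d_L\|^2}{2L}.$$
By convexity, $\|\Delta x_s(w_j)\|^2\le\sum_iw_j^i\|\Delta x_s^i\|^2$ and
$$f_s(x_s)\le\sum_iw_j^if_s(x_s^i)-(1-\theta_l)\sum_i(w_j^i-w_{j-1}^i)f_s(x_s^i).$$
By (12), $\|d_L\|^2/(2L)\le\mathrm{KL}_j/\beta$. Using (5), the learner's cost in block $j$ is therefore at most
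$$\langle w_j,c_j\rangle-\langle w_j-w_{j-1},b_j(w_{j-1})\rangle+\frac{\mathrm{KL}_j}\beta.\tag{13}$$
This also holds for $j=1$ by convexity, since all experts start at $x_0$.

As $b_1=b_{J+1}=0$, the sum of (13) over $j$ equals the left side of (11). The corrections also telescope for each expert, so $\sum_j\ell_j^i=C(x^i)$. Finally, the learner's cost in the padded rounds is nonnegative, and (11) proves the theorem. ∎

### 6.2 Proof of Proposition 1

Let $T=MB$ and $g=D\sqrt{\ln N/(2M)}$. Draw signs $\sigma_m$ and $\xi_m^i$ for $m\le M$ and $i\le N$. Set $f_{mB}(x)=g\sigma_mx$, and let the other hitting costs vanish. Expert $i$ is at $\xi_m^iD/2$ in round $mB$ and moves linearly in between, so its total switching cost is at most $MD^2/(2B)$.

In round $t=mB$, completing the square gives
$$g\sigma_mx_t+\tfrac12(\Delta x_t)^2\ge g\sigma_mx_{t-1}-\tfrac12g^2.$$
The decision $x_{t-1}$ is independent of $\sigma_m$ for any lead. Hence $\mathbb E\,C(x)\ge-Mg^2/2=-\frac14D^2\ln N$.

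The products $-\sigma_m\xi_m^i$ are again independent signs. For such an array,
$$\lim_{N\to\infty}\lim_{M\to\infty}\frac{\mathbb E\max_i\sum_{m\le M}(-\sigma_m\xi_m^i)}{\sqrt{2M\ln N}}=1$$
(Cesa-Bianchi and Lugosi, 2006, proof of Theorem 3.7). Taking $N$, then $M$, then $B$ sufficiently large gives $\mathbb E\min_iC(x^i)\le-(\frac12-\varepsilon)D^2\ln N$. Some realization of the signs therefore has the claimed regret. ∎

### 6.3 Proof of Theorem 2

Fix $t\ge2$, and let $v=v_t$ and $d=d_t$ be as in (4). Put
$$\hat v=\hat x_t(w_{t-1})-x_{t-1}(w_{t-1}),\qquad\hat d=\hat x_t(w_t)-\hat x_t(w_{t-1}),\qquad e=x_t(w_t)-\hat x_t(w_t).$$
Then $v=\hat v+\hat d+e-d$, so (4) and Young's inequality give
$$\begin{aligned}\tfrac12\|\Delta x_t\|^2&=\tfrac12\|v\|^2+\langle\hat v,d\rangle+\langle e,d\rangle+\langle\hat d,d\rangle-\tfrac12\|d\|^2\\&\le\tfrac12\|v\|^2+\langle\hat v,d\rangle+\tfrac\varepsilon2\|e\|^2+\tfrac1{2\varepsilon}\|d\|^2+\tfrac12\|\hat d\|^2.\end{aligned}$$
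By (12), the last two terms sum to at most $\mathrm{KL}_t/\beta$. By (7), $\langle\hat v,d\rangle=-\langle w_t-w_{t-1},\hat b_t(w_{t-1})\rangle$. By convexity, $f_t(x_t)+\frac12\|v\|^2+\frac\varepsilon2\|e\|^2\le\langle w_t,\hat c_t\rangle$.

Thus (13), with $\hat c$ and $\hat b$ in place of $c$ and $b$, bounds the cost of round $t$. It also does so for $t=1$ by convexity. Summing as in Section 6.1 completes the proof. ∎

### 6.4 Proof of Theorem 3

The sequence $\psi$ is chosen to satisfy the following inequality. The coefficient of the first sum on the right must be exactly one, since the revisions of the forecast may be large.

**Lemma 3.** *We have $\delta\le12k/W^3$. For any $m\ge W$ and vectors $d_0=0,d_1,\dots,d_m$,*
$$\sum_{j=1}^m\|\Delta(\psi d)_j\|^2\le\sum_{j=1}^m\|\Delta d_j\|^2+\delta\sum_{j=1}^m\|d_j\|^2.$$

**Existence.** Let $d$ be the difference of two elements of $\mathcal Z_t$, where $t\le T$. It vanishes up to index $t$, and $H-t\ge W$. Lemma 3 gives
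$$S(\Psi_{t+1}d)-S(d)-\delta\|d\|^2\le-\tfrac\delta2\|d\|^2.$$
The left side is the quadratic part of the first three terms of (10) in direction $d$. The last term of (10) is concave. Hence $G_t$ is strictly concave on $\mathcal Z_t$ for every candidate $z^{(t)}$.

The function is jointly continuous in $(z,z^{(t)})$ and $\mathcal Z_t$ is compact, so its unique maximizer depends continuously on the candidate. Since $\mathcal Z_t$ is convex, Brouwer's theorem gives a candidate that equals its own maximizer. Step 1 involves only $u_1,\dots,u_t$ and the hitting costs up to round $t+W-1$.

**Feasibility.** For the analysis, set $z^{(T+1)}=u$ and define $y^{(T+1)}$ by (9). The update (9) does not change coordinates $s\le t+k-1$ when $t\ge1$, so announcements are never revised. For $s\le T$,
$$y_s=z_s^{(0)}+\sum_{t=0}^{s-1}\psi_{s-t}\big(z_s^{(t+1)}-z_s^{(t)}\big)=\sum_{t=0}^s\pi_{s,t}z_s^{(t)},\tag{14}$$
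where $\pi_{s,0}=1-\psi_s$ and $\pi_{s,t}=\psi_{s-t+1}-\psi_{s-t}$ for $1\le t\le s$. These coefficients are nonnegative and sum to one. Thus $y_s\in\mathcal X$.

**Cost.** Define the potential
$$Q_t=S(y^{(t)})-S(z^{(t)})-\delta\|z^{(t)}\|^2.$$
For $0\le t\le T$ we have $z^{(t+1)}\in\mathcal Z_t$, and hence $G_t(z^{(t+1)})\le G_t(z^{(t)})$. By (9) and (10), this says
$$Q_{t+1}-Q_t\le\sum_{s>t}(1-\psi_{s-t})\Big(f_s(z_s^{(t+1)})-f_s(z_s^{(t)})\Big).$$
Sum over $t$. For fixed $s\le T$, use $z_s^{(s)}=u_s$ and rearrange as in (14). The terms containing $f_s$ add up to
$$f_s(u_s)-\sum_{t=0}^s\pi_{s,t}f_s(z_s^{(t)})\le f_s(u_s)-f_s(y_s),$$
where the inequality follows from (14) and convexity. Since $y^{(0)}=z^{(0)}$, we have $Q_0\le0$. Therefore
$$\sum_{s=1}^Tf_s(y_s)+S(y^{(T+1)})\le\sum_{s=1}^Tf_s(u_s)+S(u)+\delta\|u\|^2.$$
The left side is at least $C(y)$. The right side is at most $C(u)+\delta(T+W)D^2\le C(u)+24kTD^2/W^3$. ∎

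### 6.5 Proof of Theorem 4

If $W=1$, apply Theorem 2 with $\hat x_{t+1}^i=x_t^i$ and $\varepsilon=\sqrt{\ln N/T}\le1$. The regret is at most $\varepsilon TD^2/2+D^2\ln N/(2\varepsilon)=D^2\sqrt{T\ln N}$.

For $W\ge2$, let $\kappa=\sqrt{W^3\ln N/(24T)}$, which is at most $W/2$. It suffices to bound the regret by
$$\frac{D^2\ln N}\kappa+\frac{24\kappa TD^2}{W^3}=2\sqrt{24}\,D^2\sqrt{\frac{T\ln N}{W^3}}.\tag{15}$$

**Case 1: $\kappa\ge1$.** Apply Advance to each expert with $k=\lfloor\kappa\rfloor\ge\kappa/2$, and run AHedge on the outputs. Theorems 1 and 3 give (15).

**Case 2: $\kappa<1$.** Apply Advance to $x^i$ with $k=1$, obtaining $y^i$. Put
$$\tilde x^i=(1-\kappa)x^i+\kappa y^i,\qquad V_i=\sum_{t=1}^T\|\Delta x_t^i-\Delta y_t^i\|^2.$$
Convexity of the hitting costs and expansion of the switching cost give
$$\begin{aligned}C(\tilde x^i)&\le(1-\kappa)C(x^i)+\kappa C(y^i)-\frac{\kappa(1-\kappa)}2V_i\\&\le C(x^i)+\frac{24\kappa TD^2}{W^3}-\frac{\kappa(1-\kappa)}2V_i.\end{aligned}$$
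As the hint for $\tilde x_{t+1}^i$, use the projection of $\tilde x_t^i+\Delta y_{t+1}^i$ onto $\mathcal X$. It is available in round $t$, and its error is at most $(1-\kappa)\|\Delta x_{t+1}^i-\Delta y_{t+1}^i\|$. Theorem 2, applied to the experts $\tilde x^i$ with $\varepsilon=\kappa/(1-\kappa)$, yields
$$C(x)\le C(\tilde x^i)+\frac{\kappa(1-\kappa)}2V_i+\frac{D^2\ln N}{4\kappa}.$$
The terms containing $V_i$ cancel, which gives (15). ∎

### 6.6 Proof of Theorem 5

We construct a trajectory $z$ that no learner beats in expectation, and then build the experts by perturbing it.

**Hitting costs.** Let $a=D/4$ and $0<g\le a/W$. Take $m$ epochs of $2W$ rounds each, with $2Wm\le T$. Epoch $e$ begins after round $\tau_e=2W(e-1)$ and has a random sign $\sigma_e$. Let $f_t(x)=\gamma_tx$, where
$$\gamma_{\tau_e+W}=-2g\sigma_e,\qquad\gamma_{\tau_e+2W}=g\sigma_e,$$
and all other coefficients vanish. Define
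$$z_{\tau_e+j}=g\sigma_e\min\{j,2W-j\}\qquad(0\le j\le2W),$$
and $z_t=0$ for $t>2Wm$.

For $1\le t\le T$, the quantity $\gamma_t+\Delta z_t-\Delta z_{t+1}$ equals $-g\sigma_e$ if $t=\tau_e$ for some epoch $e$, and is zero otherwise. Since $z_{\tau_e}=0$, expanding $S$ around $z$ and summing by parts shows that every trajectory satisfies
$$C(x)=C(z)-g\sum_{e=1}^m\sigma_ex_{\tau_e}+S(x-z).\tag{16}$$
The hitting costs visible in round $\tau_e$ do not involve $\sigma_e$. Provided that the same is true of the visible expert decisions, (16) implies
$$\mathbb E\,C(x)\ge\mathbb E\,C(z).\tag{17}$$

**Hiding the signs.** Let $k=\min\{K,W\}$. Put $h_j=j$ for $0\le j\le k$, and $h_j=k\max\{0,1-(j-k)/W\}$ for $j>k$. Define $r_{\tau_e+j}=-g\sigma_eh_j$ for $0\le j\le2W$, and $r_t=0$ after the last epoch.

The trajectory $r$ vanishes at the endpoints of every epoch. Its switching cost per epoch is $\frac12g^2(k+k^2/W)\le kg^2$. Also, $|z_t+r_t|\le gW\le a$.

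The sum $z+r$ vanishes in the first $k$ rounds of each epoch, and vanishes identically if $k=W$. Thus a lead of $K$ over $z+r$ reveals nothing about $\sigma_e$ in round $\tau_e$. If $K<W$, the sign is first needed in round $\tau_e+K+1$. By then an expert with the information stated in the theorem has seen $f_{\tau_e+W}$.

**Experts.** Let $n=\lfloor\log_2N\rfloor$, $M=\lfloor T/(4Wn)\rfloor\ge32$, and $m=2Mn$. Group the epochs into $n$ phases of $2M$ epochs. Within each phase, let $\omega_t$ rise linearly from $0$ to $1$ over $2MW$ rounds, and then fall linearly to $0$.

For each $\xi\in\{-1,1\}^n$, one expert plays $z_t+r_t+a\xi_p\omega_t$ in phase $p$, and $0$ after the last phase. Duplicates bring the number of experts to $N$. All experts stay in $\mathcal X$, and (17) applies because the offsets are deterministic.

The offset has switching cost $a^2/(2MW)$ per phase. Its cross term with $r$ vanishes, since within an epoch $\Delta\omega_t$ is constant and the increments of $r$ sum to zero. Let $U_p=\sum_e\sigma_e\omega_{\tau_e}$, summed over the epochs of phase $p$. By (16),
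$$\min_iC(x^i)\le C(z)-\sum_{p=1}^n\Big(ga|U_p|-2Mkg^2-\frac{a^2}{2MW}\Big).$$

**Choice of $g$.** Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_e\sigma_e\alpha_e|\ge(\frac12\sum_e\alpha_e^2)^{1/2}$. In each phase, $\sum_e\omega_{\tau_e}^2=(2M^2+1)/(3M)\ge M/2$. Hence $\mathbb E|U_p|\ge\sqrt M/2$. Set
$$g=\min\Big\{\frac aW,\frac a{8k\sqrt M}\Big\},\qquad A=\frac{ga\sqrt M}4=a^2\min\Big\{\frac{\sqrt M}{4W},\frac1{32k}\Big\}.$$
Then $ga\,\mathbb E|U_p|\ge2A$ and $2Mkg^2\le A$. Since $A\ge a^2/(32W)$ and $M\ge32$, we also have $a^2/(2MW)\le A/2$. By (17), the expected regret is at least $nA/2$. Using $M\ge T/(8Wn)$ and $n\ge\frac12\ln N$, we obtain
$$\frac{nA}2\ge\frac{D^2}{16}\min\Big\{\frac1{32}\sqrt{\frac{T\ln N}{W^3}},\ \frac{\ln N}{128k}\Big\}\ge2^{-11}\rho.$$
Averaging over the signs provides a fixed instance. ∎

### 6.7 Proof of Proposition 2

Use the hitting costs of Section 6.6 with $W=1$, $g=a$, and $m=\lfloor T/2\rfloor$. The first and second experts are $x_t^-=z_t-a$ and $x_t^+=z_t+a$ for $t\ge1$. With $U=\sum_{e=2}^m\sigma_e$, equation (16) gives
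$$C(x^\pm)=C(z)\mp a^2U+a^2/2.$$
Let $\bar C$ be the learner's expected cost given the signs, and let $B=D^2T^{1/3}$. Suppose $\bar C\le C(x^+)+R$ for every realization. The variable $Y=C(x^-)+B-\bar C$ satisfies
$$Y\ge0,\qquad Y\ge2a^2U-R,\qquad\mathbb EY\le B+a^2/2,$$
where the last inequality follows from (17).

For large $T$, split the summands of $U$ into $\nu=\lfloor(\ln T)/20\rfloor$ groups of size $q=\lfloor(m-1)/\nu\rfloor$ and a remainder. A sum of $q$ signs has second moment $q$ and fourth moment at most $3q^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt q/2$ with probability at least $3/32>1/11$. The remainder is nonnegative with probability at least $1/2$.

Consequently, $U\ge\nu\sqrt q/2$ with probability at least $11^{-\nu}/2\ge T^{-1/8}/2$. The three properties of $Y$ now imply
$$R\ge a^2\nu\sqrt q-2T^{1/8}(B+a^2/2)=\Omega\big(D^2\sqrt{T\log T}\big).\qquad∎$$

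### 6.8 Proof of Theorem 6

We use the following interpolation inequality.

**Lemma 4.** *For two experts with positive weights, the decisions $x_t=x_t(w_t)$ satisfy*
$$\tfrac12\|\Delta x_t\|^2\le\tfrac12w_t^0\|\Delta x_t^0\|^2+w_t^1\|\Delta x_t^1\|^2+2D^2\,\mathrm{KL}(w_t\|w_{t-1}).$$

By Lemma 4 and convexity, the cost of round $t$ is at most $\langle w_t,\ell_t\rangle+2D^2\mathrm{KL}_t$. Hence (11) gives
$$C(x)\le\min\Big\{C(x^0),\ \sum_t\ell_t^1\Big\}+2D^2\ln2,$$
which proves the first claim. The objective defining $x_t^1$ is $2$-strongly convex, so
$$\begin{aligned}\ell_t^1-f_t(u_t)&\le\|u_t-x_{t-1}^1\|^2-\|u_t-x_t^1\|^2\\&\le\|u_{t-1}-x_{t-1}^1\|^2-\|u_t-x_t^1\|^2+2D\|\Delta u_t\|.\end{aligned}$$
Summing gives $\sum_t\ell_t^1\le\sum_tf_t(u_t)+D^2+2DP_T$, which proves the second claim. ∎

## 7. Conclusion and Future Work

Under the squared switching cost, aggregation has bounded regret exactly when the learner knows its experts' decisions at least one round early. We determined the minimax regret in terms of the window and the lead, and showed how a window can be used to create a lead. We also removed the dependence on the horizon from the best-of-both-worlds guarantee.

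Two questions remain open.

1. AHedge and Advance solve fixed-point problems, and we have not bounded their running time. It would be useful to attain the same rates with explicit updates.
2. The exponent $3/2$ relies on the quadratic identity in Appendix B. We do not know the corresponding rates for other powers of the norm, or for switching costs that involve more than two rounds.

## Appendix A. Proof of Lemma 1

Let $A_j=\sum_iw_{j-1}^i\exp(-\beta\ell_j^i)$. Then $\ln(w_j^i/w_{j-1}^i)=-\beta\ell_j^i-\ln A_j$. Averaging with respect to $w_j$ gives $\beta\langle w_j,\ell_j\rangle+\mathrm{KL}_j=-\ln A_j$. Since
$$\prod_jA_j=\frac1N\sum_i\exp\Big(-\beta\sum_j\ell_j^i\Big),$$
keeping only the largest summand proves (11).

Write $w_j-w_{j-1}=\frac12\|w_j-w_{j-1}\|_1(\mu-\mu')$ for probability vectors $\mu,\mu'$. Both $\sum_i\mu^ip^i$ and $\sum_i(\mu')^ip^i$ lie in $\mathcal X$. Hence the left side of (12) is at most $\frac14D^2\|w_j-w_{j-1}\|_1^2$, and Pinsker's inequality completes the proof. ∎

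## Appendix B. Proof of Lemma 2

For any vectors $p_0,\dots,p_n$, expanding the squares gives
$$\|jp_j-(j-1)p_{j-1}\|^2=j\|p_j\|^2-(j-1)\|p_{j-1}\|^2+j(j-1)\|\Delta p_j\|^2.$$
Summing over $j$ yields an identity of the kind used to prove discrete Hardy inequalities:
$$\sum_{j=1}^n\|jp_j-(j-1)p_{j-1}\|^2=n\|p_n\|^2+\sum_{j=2}^nj(j-1)\|\Delta p_j\|^2.\tag{18}$$
Take $n=L$ and $p=d$, divide by $L^2$, and use $j(j-1)\le L^2$. ∎

## Appendix C. Proof of Lemma 3

Since $k\le W/2$,
$$Z\ge\int_k^Ws(s-k)\,ds=\frac{(W-k)^2(2W+k)}6\ge\frac{W^3}{12}.$$
This proves the bound on $\delta$.

Fix $k<n\le W$ and put $c=n/(n-k)$. Let $\phi_j=0$ for $j\le k$, $\phi_j=c(j-k)/j$ for $k<j\le n$, and $\phi_j=1$ for $j\ge n$. Write $d_j=jp_j$ for $j\ge1$. By (18),
$$\sum_{j=1}^n\|\Delta d_j\|^2=n\|p_n\|^2+\sum_{j=2}^nj(j-1)\|\Delta p_j\|^2.$$
For $k\le j\le n$ we have $\phi_jd_j=c(j-k)p_j$. Applying (18) with the index shifted by $k$ gives
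$$\sum_{j=1}^n\|\Delta(\phi d)_j\|^2=c^2(n-k)\|p_n\|^2+\sum_{j=k+2}^nc^2(j-k)(j-1-k)\|\Delta p_j\|^2.$$
Because $c(j-k)\le j$ for $j\le n$, each coefficient in the last sum is at most $j(j-1)$. For $j>n$, the increments of $\phi d$ and $d$ coincide. Therefore
$$\sum_{j=1}^m\|\Delta(\phi d)_j\|^2-\sum_{j=1}^m\|\Delta d_j\|^2\le\big(c^2(n-k)-n\big)\|p_n\|^2=\frac{k\|d_n\|^2}{n(n-k)}.$$
By (8), $\psi$ is the average of these sequences $\phi$ with weights $n(n-k)/Z$. Convexity of the squared norm gives
$$\sum_{j=1}^m\|\Delta(\psi d)_j\|^2-\sum_{j=1}^m\|\Delta d_j\|^2\le\frac kZ\sum_{n=k+1}^W\|d_n\|^2\le\delta\sum_{j=1}^m\|d_j\|^2.\qquad∎$$

## Appendix D. Proof of Lemma 4

Let $p=w_t^1$, $q=w_{t-1}^1$, $\bar p=\max\{p,q\}$, and $\underline p=\min\{p,q\}$. We start from the decomposition used by Zhang et al. (2026) to prove their Lemma 2:
$$\Delta x_t=(1-\bar p)\Delta x_t^0+\underline p\,\Delta x_t^1+(\bar p-\underline p)r.$$
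Here $r=x_t^1-x_{t-1}^0$ if $p\ge q$, and $r=x_t^0-x_{t-1}^1$ otherwise. In both cases $\|r\|\le D$. We group the last two terms before applying convexity:
$$\begin{aligned}\tfrac12\|\Delta x_t\|^2&\le\frac{1-\bar p}2\|\Delta x_t^0\|^2+\frac1{2\bar p}\big\|\underline p\,\Delta x_t^1+(\bar p-\underline p)r\big\|^2\\&\le\frac{1-p}2\|\Delta x_t^0\|^2+p\|\Delta x_t^1\|^2+\frac{D^2(p-q)^2}{\bar p},\end{aligned}$$
where the second step uses $\underline p^2/\bar p\le p$.

As a function of its first argument $s$, the binary relative entropy to $q$ vanishes together with its derivative at $s=q$. Its second derivative is $1/(s(1-s))\ge1/\bar p$ between $p$ and $q$. Hence $\mathrm{KL}(w_t\|w_{t-1})\ge(p-q)^2/(2\bar p)$, which proves the lemma. ∎
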